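# A Listwise Perceptron for Noisy Relevance, and the List Depth That Efficient Ranking Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Perceptron bounds for learning to rank are informative when some linear ranker nearly agrees with the observed relevance labels. We assume only that a linear ranker orders the *expected* relevances correctly with margin $\gamma$, so every query may have its own unknown noise. We show that tractability is then governed by how far down the list the performance measure looks.

We give an online listwise perceptron, with nearly linear time per round, whose regret against the Bayes-optimal ranking at cut-off $k$ is $\tilde O((k\sqrt\gamma)^{-1/3})$ per round after polynomially many rounds. Thus a cut-off slightly above $\gamma^{-1/2}$ suffices. We also prove three lower bounds. The exponent $1/2$ is optimal for perceptron-like algorithms run with exact gradients. No polynomial statistical query algorithm achieves small regret when $k=\gamma^{-o(1)}$. Finally, polynomial statistical query algorithms that combine labels only in pairs, or in groups of any fixed size, suffer constant regret at every cut-off. This gives a superpolynomial separation between listwise and pairwise learning on the same data.

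## 1. Introduction

In learning to rank, a learner orders the documents retrieved for a query and is scored by a measure such as Normalized Discounted Cumulative Gain (NDCG) or Average Precision (AP). Listwise methods, which treat the documents of a query jointly, are widely thought to be stronger than methods that compare two documents at a time. It is natural to ask what they can provably do that pairwise methods cannot.

Chaudhuri and Tewari (2015) extended Novikoff's perceptron theorem to ranking, and their results sharpen this question. On separable data, their minimax optimal algorithm updates on a single pair. Their listwise algorithm has a worse bound, which deteriorates as the list length or the cut-off grows. Yet the listwise algorithm did markedly better on real, nonseparable data.

We study the stochastic form of their margin condition, in which the oracle ranker is perfect for expected relevance. For lists of two documents this contains halfspace learning with Massart noise, where approaching the Bayes error is hard for statistical query (SQ) algorithms (Nasser and Tiegel, 2022). Longer lists turn out to remove the obstacle. Our contributions are as follows.

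- We give a listwise perceptron that approaches the Bayes-optimal ranking once the depth of the measure exceeds $\gamma^{-1/2}$ by a logarithmic factor (Theorem 4). The queries and their noise may be chosen adaptively. The guarantee transfers to NDCG and AP when relevant documents are not rare (Corollary 5).
- We show that, with exact gradients, every perceptron-like algorithm has constant regret when $k\le\gamma^{-1/2}/35$ (Theorem 6). The threshold for this class is therefore $\Theta(\gamma^{-1/2})$.
- We show that every polynomial SQ algorithm needs $k\ge\gamma^{-\Omega(1)}$, whatever kind of ranking function it outputs (Theorem 7).
- We show that long lists do not rescue pairwise methods, and that a regret of about $k^{-1/2}$ is unavoidable for all polynomial SQ algorithms (Theorem 8).

Section 2 defines the problem. Section 3 analyzes one noisy comparison. Section 4 presents the algorithm and its guarantee, Section 5 the lower bounds, and Section 6 related work. The SQ proofs are in the appendix.

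## 2. Problem Definition

In round $t$, an adversary who knows the past chooses a matrix $X_t\in\mathbb R^{m\times d}$ whose rows $x_{t,i}$ have norm at most 1. It also chooses a product distribution on $[0,1]^m$ with mean $\mu_t$. The learner sees $X_t$ and outputs a permutation $\pi_t$, where $\pi_t(i)$ is the document at position $i$. It then observes a draw $y_t$ from the distribution. For graded relevance, $y_{t,i}$ is the gain of the grade, rescaled to $[0,1]$.

**Margin condition**: There are a unit vector $w_\star$ and $\gamma\in(0,1]$ such that, in every round,

$$\mu_{t,i}>\mu_{t,j}\quad\Longrightarrow\quad w_\star\cdot(x_{t,i}-x_{t,j})\ \ge\ \gamma\,(\mu_{t,i}-\mu_{t,j}).\tag{1}$$

Equivalently, $\mu_{t,i}$ is a nondecreasing $(1/\gamma)$-Lipschitz function of $w_\star\cdot x_{t,i}$, and this link function may change arbitrarily from query to query. The *strong* margin condition has $\gamma$ alone on the right of (1). For deterministic labels, the strong condition is that of Chaudhuri and Tewari. Our upper bound needs only (1), and our lower bounds hold even under the strong condition.

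**Performance measures**: A discount is a sequence $1=D(1)\ge\dots\ge D(m)\ge0$. Its *depth* is $\kappa=\sum_iD(i)$. It has *cut-off* $k$ if $D(i)=0$ for $i>k$. Define

$$U(\pi,y)=\frac1\kappa\sum_{i=1}^mD(i)\,y_{\pi(i)},\qquad \mathrm{Reg}(\pi,\mu)=\max_\sigma U(\sigma,\mu)-U(\pi,\mu)\in[0,1].$$

Precision@$k$ has $\kappa=k$, and DCG@$k$ has $\kappa\ge k/\log_2(k+1)$. The maximum is over all rankings. By (1), it is attained by sorting $X w_\star$.

**The difficulty is computational**: A vector within $\gamma/T$ of $w_\star$ misorders only pairs whose means differ by at most $2/T$, so its regret is at most $2/T$ per round. Exponential weights over a net of the unit ball therefore has cumulative regret $O(\sqrt{dT\log(3T/\gamma)})$ at every depth, in exponential time.

## 3. Perceptron for a Noisy Comparison

Put $L=1/\gamma$ and $u=Lw_\star$. Fix a round and drop the index $t$. Condition (1) gives

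$$(\mu_j-\mu_i)\,u\cdot(x_j-x_i)\ge(\mu_j-\mu_i)^2\qquad\text{for all }i,j.\tag{2}$$

Let the learner hold $w$ with $\|w\|\le L$. Number the documents by position, so that the scores $s_i=w\cdot x_i$ satisfy $s_1\ge\dots\ge s_m$. For $i<j$ define

$$z_{ij}=\frac{(y_j-y_i)(x_j-x_i)}{s_i-s_j+1/m}.\tag{3}$$

Dividing by the learner's own score gap is a device from Massart noise learning (Diakonikolas et al., 2024; Chandrasekaran et al., 2025). We need the following form of it.

**Lemma 1.** *For $i<j$,*

$$(u-w)\cdot\mathbb Ez_{ij}\ \ge\ (\mu_j-\mu_i)+\frac{(\mu_j-\mu_i)^2}{2(s_i-s_j+1/m)}-\frac1{2m}.$$

*Proof.* Write $\delta=\mu_j-\mu_i$ and $g=s_i-s_j\ge0$. By (2), the left side is at least

$$\frac{\delta^2+\delta g}{g+1/m}=\delta+\frac{\delta^2-\delta/m}{g+1/m}.$$

Now use $\delta/m\le(\delta^2+m^{-2})/2$ and $g+1/m\ge1/m$. ∎

We also use the standard bound for projected online gradient descent (Zinkevich, 2003).

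**Proposition (OGD regret).** *Let $w_1=0$ and $w_{t+1}=\Pi(w_t+\eta z_t)$, where $\Pi$ projects onto the ball of radius $L$, $\|z_t\|\le G$ and $\eta=L/(G\sqrt T)$. Then $\sum_{t\le T}(u-w_t)\cdot z_t\le LG\sqrt T$ for every $u$ in that ball.*

## 4. A Listwise Perceptron

**Informal definition**: The update has two parts. The first applies (3) to all adjacent documents. The linear terms in Lemma 1 then telescope to a constant, however long the list is, while the quadratic terms accumulate. This forces $\mu$, read in the learner's order, to have total variation $O(\sqrt L)$ on average. Such a sequence can be denoised within a single query by local averaging. The second part uses the labels at odd positions to identify misplaced documents, and the independent labels at even positions to update on them.

Set

$$\Lambda=\ln\frac{em}\kappa,\qquad \varepsilon=\Big(\frac{\Lambda}{\kappa\sqrt\gamma}\Big)^{1/3},\qquad \ell=\Big\lceil\frac\Lambda{\varepsilon^2}\Big\rceil,\qquad G=20\,\ell\sqrt L\,m^2 .$$

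We assume $\varepsilon\le1/4$, since otherwise the guarantee below holds for any algorithm. Then

$$\ell\sqrt L\le2\varepsilon\kappa,\qquad\sqrt{\Lambda/\ell}\le\varepsilon,\qquad 2\ell\le m.\tag{4}$$

Partition the positions $1,\dots,m$ into consecutive segments of between $2\ell$ and $4\ell$ positions each.

> **Algorithm 1: Listwise perceptron**
>
> Set $w_1=0$ and $\eta=L/(G\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Rank by $X_tw_t$, number the documents by position, and receive $y$.
> 2. Let $z^{\rm adj}=\sum_{i<m}z_{i,i+1}$.
> 3. For each $i$, let $\hat\mu_i$ be the average of the labels at the odd positions of its segment.
> 4. Draw $K\in[m]$ independently, with $\Pr(K\ge i)=D(i)$. Let $S$ be the set of even positions up to $K$. Let $\hat S$ consist of the $|S|$ even positions with the largest $\hat\mu_i$.
> 5. Match $S\setminus\hat S$ with $\hat S\setminus S$ in increasing order. Let $z^{\rm swap}$ be the sum of $z_{ij}$ over the matched pairs.
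> 6. Set $z_t=2z^{\rm swap}+9\ell\sqrt L\,z^{\rm adj}$ and $w_{t+1}=\Pi(w_t+\eta z_t)$.

Every matched pair has $i\le K<j$, so step 5 is well defined. A round takes time $O(md+m\log m)$.

### 4.1 Bound on Cumulative Regret

In the next two lemmas, expectations are conditional on the past and on the adversary's current choice. Let $V=\sum_{i<m}|\mu_{i+1}-\mu_i|$.

**Lemma 2.** $V\le\sqrt L\,\big[(u-w)\cdot\mathbb Ez^{\rm adj}+3\big]$.

*Proof.* Sum Lemma 1 over adjacent pairs. The linear terms add up to $\mu_m-\mu_1\ge-1$. The quantities $s_i-s_{i+1}+1/m$ add up to at most $2L+1\le3L$. By Cauchy–Schwarz,

$$(u-w)\cdot\mathbb Ez^{\rm adj}\ \ge\ \frac{V^2}{6L}-\frac32\ \ge\ \frac V{\sqrt L}-3 .$$

The last step is $(V/\sqrt L-3)^2\ge0$. ∎

**Lemma 3.** *The learner's ranking $\pi$ satisfies*

$$\kappa\,\mathrm{Reg}(\pi,\mu)\le2(u-w)\cdot\mathbb Ez^{\rm swap}+9\ell V+4\kappa\sqrt{\Lambda/\ell}+3.$$

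*Proof.* Write $\mu(A)=\sum_{i\in A}\mu_i$ and $R_k(\mu)=\max_{|A|=k}\mu(A)-\mu([k])$. The distribution of $K$ gives $\mathbb EK=\kappa$ and $\kappa\,\mathrm{Reg}(\pi,\mu)=\mathbb ER_K(\mu)$.

**Reduction to even positions**: Obtain $\mu'$ from $\mu$ by replacing $\mu_{2i-1}$ with $\mu_{2i}$ whenever $2i\le m$, and replacing $\mu_m$ with 0 if $m$ is odd. Then $\|\mu-\mu'\|_1\le V+1$. The function $R_K$ is 1-Lipschitz in the $\ell_1$ norm.

Let $S^*$ maximize $\mu(\cdot)$ over sets of $|S|=\lfloor K/2\rfloor$ even positions. The $K$ largest entries of $\mu'$ sum to at most $2\mu(S^*)+1$, and its first $K$ entries sum to at least $2\mu(S)$. Hence

$$R_K(\mu)\le2[\mu(S^*)-\mu(\hat S)]+2[\mu(\hat S)-\mu(S)]+V+2.\tag{5}$$

**First bracket**: Let $\bar\mu_i=\mathbb E\hat\mu_i$ and $\tau=\sqrt{\Lambda/\ell}$. Each $|\mu_i-\bar\mu_i|$ is at most the variation of $\mu$ within the segment of $i$, so $\|\mu-\bar\mu\|_1\le4\ell V$. Since $\hat\mu(S^*)\le\hat\mu(\hat S)$ and $|S^*\triangle\hat S|\le K$,

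$$\mu(S^*)-\mu(\hat S)\le\sum_{i\in S^*\triangle\hat S}|\mu_i-\hat\mu_i|\le4\ell V+K\tau+\sum_{i\le m}(|\hat\mu_i-\bar\mu_i|-\tau)_+ .$$

Each $\hat\mu_i$ averages at least $\ell$ independent labels. By Hoeffding's inequality, each term of the last sum has expectation at most

$$\int_\tau^\infty2e^{-2\ell x^2}dx\le\frac{e^{-2\Lambda}}{2\ell\tau}\le\frac{\kappa\tau}m,$$

where we used $\ell\tau^2=\Lambda\ge1$. So the first bracket has expectation at most $4\ell V+2\kappa\tau$.

**Second bracket**: Condition on $K$ and the odd labels. This fixes the matching and leaves the means of the even labels unchanged. Apply Lemma 1 to the matched pairs, discard the quadratic terms, and average. We get

$$\mathbb E[\mu(\hat S)-\mu(S)]\le(u-w)\cdot\mathbb Ez^{\rm swap}+\tfrac12 .$$

Substituting both estimates in (5) proves the lemma. ∎

**Theorem 4.** *Under condition (1), against any adaptive adversary, Algorithm 1 satisfies*

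$$\frac1T\,\mathbb E\sum_{t=1}^T\mathrm{Reg}(\pi_t,\mu_t)\ \le\ \Big(\frac{\ln(em/\kappa)}{\kappa\sqrt\gamma}\Big)^{1/3}\Big(64+\frac{40\,m^2}{\gamma\sqrt T}\Big).$$

*Proof.* Lemmas 2 and 3 and the inequalities (4) give

$$\kappa\,\mathrm{Reg}(\pi_t,\mu_t)\le(u-w_t)\cdot\mathbb Ez_t+30\,\ell\sqrt L+4\kappa\varepsilon\le(u-w_t)\cdot\mathbb Ez_t+64\kappa\varepsilon .$$

Since $\|z_{ij}\|\le2m$, we have $\|z_t\|\le2m^2+18\ell\sqrt Lm^2\le G$. Sum over $t$, apply the OGD bound, and use $G\le40\varepsilon\kappa m^2$. ∎

The bound does not depend on the dimension $d$. When $T\ge m^4/\gamma^2$, the regret per round is at most $104\varepsilon$.

### 4.2 Consequences for NDCG and AP

NDCG and AP are normalized by random quantities, so they are not linear in $y$. Let $Z(y)=\max_\sigma U(\sigma,y)$, so that $\mathrm{NDCG}(\pi,y)=U(\pi,y)/Z(y)$. Both measures take a fixed value when $y=0$.

**Corollary 5.** *Let $T\ge m^4/\gamma^2$. Let $\sigma_t$ be any rankings chosen with knowledge of the label distributions but not of the current labels.*

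*(a) If $\max_\sigma U(\sigma,\mu_t)\ge\rho$ for all $t$, then*
$$\frac1T\,\mathbb E\sum_t[\mathrm{NDCG}(\sigma_t,y_t)-\mathrm{NDCG}(\pi_t,y_t)]\le106\,\varepsilon/\rho .$$

*(b) If labels are binary and $\sum_i\mu_{t,i}\ge\rho m$ for all $t$, the same bound holds for AP. Here the algorithm is run with $D(i)\propto\sum_{j=i}^{m-1}\frac1{j+1}$, whose depth is at least $(m-1)/(2\ln m)$.*

*Proof.* Fix a round, and let $A\in[0,1]$ be the positive part of the difference in the measure.

(a) We have $\rho A\le ZA+(\rho-Z)_+$ and $ZA=(U(\sigma,y)-U(\pi,y))_+$. The difference $U(\sigma,y)-U(\pi,y)$ has mean at most $\mathrm{Reg}(\pi,\mu)$ and variance at most $1/(2\kappa)$. Also, $Z$ dominates the gain of the ranking that sorts $\mu$, which has mean at least $\rho$ and variance at most $1/(4\kappa)$. Hence $\rho\,\mathbb EA\le\mathrm{Reg}(\pi,\mu)+2/\sqrt\kappa$.

(b) Let $r=\|y\|_1$ and $Y_j^\pi=\sum_{i\le j}y_{\pi(i)}$. Summation by parts gives

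$$r\,\mathrm{AP}(\pi,y)=\sum_{j<m}\frac1{j(j+1)}\binom{Y_j^\pi+1}2+\frac1m\binom{r+1}2 .$$

Since $Y_j^\sigma\le j$, it follows that $rA\le\sum_{j<m}(Y_j^\sigma-Y_j^\pi)_+/(j+1)$. The same variance estimate yields

$$\mathbb E[rA]\le\sum_{j<m}\frac{R_j(\mu)+\sqrt{j/2}}{j+1}\le m\,\mathrm{Reg}(\pi,\mu)+\sqrt{2m}.$$

Here we used that the unnormalized discount sums to $\sum_{j<m}j/(j+1)\le m$. This sum is also at least $(m-1)/2$, and the first entry of the discount is at most $\ln m$, which gives the stated depth. Since $\rho mA\le rA+(\rho m-r)_+$ and $\mathbb E(\rho m-r)_+\le\sqrt m/2$, we get $\rho\,\mathbb EA\le\mathrm{Reg}(\pi,\mu)+2/\sqrt m$.

Both parts now follow from Theorem 4 and $m^{-1/2}\le\kappa^{-1/2}\le\varepsilon$. ∎

## 5. Lower Bounds

The lower bounds hold for i.i.d. queries and binary labels. An *instance* is a distribution of $(X,\mu)$ that satisfies the strong margin condition, with independent labels $y_j\sim\mathrm{Bernoulli}(\mu_j)$. The regret of a ranking function $\pi(\cdot)$ is $\mathbb E\,\mathrm{Reg}(\pi(X),\mu)$.

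Throughout, $D$ is any discount with cut-off $k$, and $m\ge2k$ is arbitrary. The first $N=2k$ documents are *active*. The others are padding, with label 0. Put

$$p_j=\frac12+\frac j{32N},\qquad\tilde y_j=\frac{y_j-p_j}{p_j(1-p_j)}\qquad(j\le N).$$

The density of $\mathrm{Bernoulli}(p_j+\delta)$ with respect to $\mathrm{Bernoulli}(p_j)$ is $1+\delta\tilde y_j$. To bound the optimal gain from below, we use the *paired ranking*, which puts at position $i\le k$ whichever of documents $2i-1$ and $2i$ has the larger mean.

### 5.1 The Threshold for Perceptron-like Algorithms

A *perceptron-like algorithm with exact gradients* repeatedly chooses a vector $w$ in the span of the answers received so far, together with any rule $a:\mathbb R^m\times[0,1]^m\to\mathbb R^m$. It receives $\mathbb E[X^\top a(Xw,y)]$. After any number of steps it outputs a linear ranker in the span, with ties broken by index.

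This class covers population gradient descent from zero on any loss of the scores and labels, convex or not. It includes the expected-update versions of ListNet, linear LambdaRank and both algorithms of Chaudhuri and Tewari. It also includes that version of Algorithm 1, for which the proof of Theorem 4 bounds the regret of a random iterate.

**Theorem 6.** *If $k\le\gamma^{-1/2}/35$, there is an instance in $\mathbb R^3$ on which every perceptron-like algorithm with exact gradients has regret at least $3/32$.*

*Proof.* Draw a uniform sign $\tau$. Active documents have $x_j=\frac12(j/N,\ \tau j/N,\ \phi_j)$, and padding documents have $x_j=\frac12(-1,0,0)$.

- If $\tau=-1$, draw independent $\mu_j\sim\mathrm{Bernoulli}(p_j)$, so that $y_j=\mu_j$. Set $\phi_j=\tilde y_j/(256N^2)$.
- If $\tau=+1$, draw independent uniform signs $b_j$. Set $\mu_j=p_j+b_j/(128N)$ and $\phi_j=-b_j/(2N)$.

Take $w_\star=(1,1,1)/\sqrt3$ and multiply all scores by $2\sqrt3$. When $\tau=-1$, the active scores are $\phi_j$, and relevant documents beat irrelevant ones by at least $3/(256N^2)$. When $\tau=+1$, the means increase with $j$, and the scores $2j/N+\phi_j$ increase in steps of at least $1/N$. Padding has score $-1$. So the margin is at least $\sqrt3/(512N^2)\ge(35k)^{-2}\ge\gamma$.

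Given either value of $\tau$, the active labels are independent $\mathrm{Bernoulli}(p_j)$. Thus $\tau$ is independent of $y$. By Bayes' rule, $\mathbb E[b_j\mid y,\tau=1]=\tilde y_j/(128N)$, so the two cases cancel and $\mathbb E[\phi_j\mid y]=0$. Hence every $\mathbb E[x_j\mid y]$ lies on the first axis.

If $w$ lies on that axis, then $Xw$ is deterministic, and $\mathbb E[X^\top a(Xw,y)]$ lies on that axis too. By induction, so does the output. Its ranking is therefore fixed and has expected gain at most $17/32$. The paired ranking has expected gain at least $3/4$ when $\tau=-1$ and at least $1/2$ when $\tau=1$, so at least $5/8$ overall. ∎

For Precision@$k$ with $m=2k$, Theorems 4 and 6 match. For every sufficiently small constant target regret, the cut-off that this class needs is $\Theta(\gamma^{-1/2})$.

### 5.2 General and Pairwise Algorithms

An SQ algorithm (Kearns, 1998) adaptively submits functions $F(X,y)\in[-1,1]$ and receives their expectations up to an adversarial error, called the tolerance. It may be randomized and may output any ranking function. Call it *$C$-polynomial* if it makes at most $\gamma^{-C}$ queries of tolerance $\gamma^C$.

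Algorithm 1 has such an implementation whenever $m$ and $d$ are polynomial in $1/\gamma$. Run $\lceil m^4/\gamma^2\rceil$ steps, estimating each expected update coordinatewise to Euclidean error $\kappa\varepsilon\gamma$. Then select the best iterate with one query per iterate. The errors add $O(\varepsilon)$ to the regret.

**Theorem 7.** *For every $C\ge1$ there is $\alpha>0$ such that the following holds for all sufficiently small $\gamma$. If $k\le\gamma^{-\alpha}$, every $C$-polynomial SQ algorithm has expected regret at least $1/16$ on some instance of dimension at most $1/\gamma$.*

A query has *order $q$* if it is a sum of terms that each depend on $X$ and on at most $q$ labels. Gradients of pairwise losses have order 2. This holds for any scoring model, and for any pair weights that depend on the features, the current ranking and the two labels.

**Theorem 8.** *Fix $C\ge1$, an integer $q\ge1$ and $\beta\in(0,1)$. For all sufficiently small $\gamma$, the following hold on instances of dimension at most $1/\gamma$.*

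*(a) For every $k$, each $C$-polynomial SQ algorithm with queries of order $q$ has worst-case expected regret at least $c_q>0$, where $c_q$ depends only on $q$.*

*(b) For every $k\le\gamma^{-C}$, each $C$-polynomial SQ algorithm has worst-case expected regret at least $\gamma^\beta/\sqrt k$.*

The proofs are in Appendix A.

**Comparison of listwise and pairwise learning**: Take Precision@$k$ with $k=\lceil1/\gamma\rceil$ and $m=2k$. Algorithm 1 reaches regret $O(\gamma^{1/6})$ with polynomially many queries. On the same family of instances, a pairwise SQ method needs superpolynomially many queries or superpolynomial precision to get below the constant $c_2$.

## 6. Related Work

Chaudhuri and Tewari (2015) bound the cumulative ranking loss by the comparator's surrogate loss. Under (1), that surrogate loss can be of order $T/\gamma$ for $u$, although $u$ is Bayes optimal. Tewari and Chaudhuri (2015) showed that long lists need not hurt generalization. Our results show that they help computationally.

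The closest model is that of Diakonikolas et al. (2024), in which expected rewards are sorted by a linear score with a margin. They assume a gap between the expected rewards and work with bandit feedback. Their efficient algorithm is guaranteed to beat a uniformly random choice by about that gap. To our knowledge, no earlier efficient algorithm approaches the Bayes ranking under (1), even with full feedback.

The Isotron (Kalai and Sastry, 2009) handles one unknown link shared by all examples. Query-dependent monotone transformations appear in monotone retargeting (Acharyya et al., 2012; Acharyya and Ghosh, 2014), which fits the observed order of the labels. They also appear in panel data econometrics (Abrevaya, 2000), where the concern is identification and estimation. Duchi et al. (2013) prove inconsistency of convex pairwise surrogates, whereas Theorem 8 assumes no convexity. Grouping samples is known to overcome computational barriers in list-decodable regression (Das et al., 2023).

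SQ hardness for Massart halfspaces, which corresponds to $m=2$, is due to Chen et al. (2020), Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). The new difficulty in Theorem 7 is to keep all the comparisons in a polynomially long list consistent with one linear score. Our proofs borrow three known tools:

- interpolation of parity near the middle of the cube (Aspnes et al., 1994; used for halfspace hardness by Daniely, 2016);
- a lifting in the style of pattern matrices (Sherstov, 2011);
- the correlation method for SQ bounds (Blum et al., 1994; Feldman et al., 2017).

Theorem 6 is in the spirit of the low-dimensional counterexamples of Long and Servedio (2010).

## 7. Conclusion

When only the expected relevances are linearly ordered, depth is a computational resource. A cut-off polynomial in $1/\gamma$ is necessary and sufficient for efficient SQ learning to small constant regret, and queries of bounded order cannot exploit it.

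Several gaps remain. We have determined the exponent $1/2$ only for perceptron-like algorithms with exact gradients; general SQ algorithms might succeed with a smaller positive exponent. For large $k$, our upper and lower bounds on regret scale as $k^{-1/3}$ and about $k^{-1/2}$. We have not optimized the constants or the number of rounds, and the analysis uses conditional independence of the labels within a query.

## References

- Abrevaya (2000). Rank estimation of a generalized fixed-effects regression model. *J. Econometrics*.
- Acharyya and Ghosh (2014). MEMR: A margin equipped monotone retargeting framework for ranking. *UAI*.
- Acharyya, Koyejo and Ghosh (2012). Learning to rank with Bregman divergences and monotone retargeting. *UAI*.
- Aspnes, Beigel, Furst and Rudich (1994). The expressive power of voting polynomials. *Combinatorica*.
- Blum, Furst, Jackson, Kearns, Mansour and Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
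- Chandrasekaran, Kontonis, Stavropoulos and Tian (2025). Learning noisy halfspaces with a margin: Massart is no harder than random. arXiv:2501.09851.
- Chaudhuri and Tewari (2015). Perceptron-like algorithms for online learning to rank. arXiv:1508.00842.
- Chen, Koehler, Moitra and Yau (2020). Classification under misspecification. *NeurIPS*.
- Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- Das, Jain, Kong and Sen (2023). Efficient list-decodable regression using batches. *ICML*.
- Diakonikolas and Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.
- Diakonikolas, Kontonis, Tzamos and Zarifis (2024). Online learning of halfspaces with Massart noise. arXiv:2405.12958.
- Duchi, Mackey and Jordan (2013). The asymptotics of ranking algorithms. *Ann. Statist.*
- Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM*.
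- Kalai and Sastry (2009). The Isotron algorithm. *COLT*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Long and Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
- Nasser and Tiegel (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*.
- Sherstov (2011). The pattern matrix method. *SIAM J. Comput.*
- Tewari and Chaudhuri (2015). Generalization error bounds for learning to rank: Does the length of document lists matter? *ICML*.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Proofs of the SQ Lower Bounds

### A.1 Common Tools

We define means and scores as functions of a uniform point $\xi\in\{\pm1\}^I$, and then hide $\xi$. The secret is $v\in\{\pm1\}^I$. Each list comes with a uniform public string $\omega=(r,c)\in\{\pm1\}^I\times\{0,1\}^I$, and

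$$\xi_l=r_l\,v_l^{c_l}.$$

For every $v$, the point $\xi$ is uniform. Features will be functions of $\omega$, so we may let statistical queries read $\omega$ itself.

Write $\xi^A=\prod_{l\in A}\xi_l$ and $f=\sum_A\hat f(A)\xi^A$. Define a Hilbert norm by

$$\|f\|_*^2=\sum_A2^{-|A|}\hat f(A)^2\ \le\ \mathbb Ef^2 .$$

**Lemma 9.** *Let $S_1,\dots,S_m$ be functions on the cube, bounded in absolute value by $M$, whose monomials lie in a family $\mathcal A$ closed under subsets. There are features $x_j(\omega)$ in the unit ball of $\mathbb R^{\mathcal A}$ and unit vectors $w_v$ with $w_v\cdot x_j(\omega)=S_j(\xi)/(M|\mathcal A|^{3/2})$.*

*Proof.* Viewing $c$ as a set, $\xi^A=r^Av^{A\cap c}$. For $E\in\mathcal A$ put

$$w_v(E)=\frac{v^E}{\sqrt{|\mathcal A|}},\qquad x_j(E)=\frac1{M|\mathcal A|}\sum_{A:\,A\cap c=E}\hat S_j(A)\,r^A .$$

The identity follows, and $\|x_j\|_2\le\|x_j\|_1\le1$. ∎

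**Lemma 10.** *Let $y$ be independent of $\omega$, with a law that does not depend on $v$. If $|F|\le1$ and $v$ is uniform, then*

$$\mathbb E_v\big|\mathbb E_{\omega,y}[F(\omega,y)f(\xi,y)]\big|\le\big(\mathbb E_y\|f(\cdot,y)\|_*^2\big)^{1/2}.$$

*Proof.* Let $\epsilon_v$ be the sign of the inner expectation. The left side equals $\mathbb E_{\omega,y}[F\,\mathbb E_v\epsilon_vf(\xi,y)]$. By Cauchy–Schwarz, its square is at most $\mathbb E_{v,v'}|\mathbb E_{\omega,y}f(\xi,y)f(\xi',y)|$, where $\xi'$ is formed from $\omega$ and an independent secret $v'$.

Now $\mathbb E_\omega[\xi^A\xi'^{A'}]$ is 1 if $A=A'$ and $v,v'$ agree on $A$, and it is 0 otherwise. The two secrets agree on $A$ with probability $2^{-|A|}$. ∎

**Lemma 11.** *Let $P_v$ and $P_0$ be distributions of $(\omega,y)$. Suppose that $\mathbb E_v|\mathbb E_{P_v}F-\mathbb E_{P_0}F|=O(\gamma^{3C})$ uniformly over the allowed queries $F$, which include all queries of order 1. Then, for every $C$-polynomial algorithm, there are a secret $v$ and valid answers for which the expected gain of the output is at most $\max_{\pi(\cdot)}\mathbb E_{P_0}U(\pi(\omega),y)+O(\gamma^C)$.*

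*Proof.* Answer $\mathbb E_{P_0}F$ whenever this is valid. Fix the algorithm's random bits, and consider the run in which all answers are of this form. Its queries and output do not depend on $v$. By Markov's inequality and a union bound, this is the actual run for all but an $O(\gamma^C)$ fraction of secrets. The gain of its output is itself a query of order 1, so the hypothesis applies to it. Average over $v$ and the random bits. ∎

**A block**: Let $B$ be a large integer constant and $n$ a multiple of $2B^3$. All $o(1)$ terms refer to $n\to\infty$ with $B$ fixed. Put $W=n/B$ and $\nu=n/B^3$.

A *block* consists of $n$ signs, of which $H$ are negative. It is *typical* if $|H-n/2|\le W$ and *bad* if $|H-n/2|>3W$. By Hoeffding's inequality, a uniform block is atypical with probability at most $2e^{-2n/B^2}$. With $H_0=n/2-3W$, define the polynomials

$$h(H)=(-1)^{H_0}\sum_{i=0}^{6W}(-2)^i\binom{H-H_0}i,\qquad g(H)=\binom{H-H_0}{6W+1}^2 .$$

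If the block is not bad, the binomial theorem gives $h(H)=(-1)^H$, and $g(H)=0$. If it is bad, then $g(H)\ge1$. Each binomial coefficient here has absolute value at most $\binom{2n}{7W}\le B^{7W}$. So $|h|$ and $g$ are at most $B^{O(W)}$, with an absolute constant in the exponent.

The *alarm* $\theta\in[0,1]$ of a block is the fraction of its $\nu$-subsets in which the proportion of negative signs differs from $1/2$ by more than $2/B$. It is a polynomial of degree at most $\nu$, and its values are multiples of $\binom n\nu^{-1}$. With $\delta=2e^{-2n/B^5}$, Hoeffding's inequality for sampling without replacement gives

$$\theta\le\delta\ \text{ on typical blocks},\qquad\theta\ge1-\delta\ \text{ on bad blocks}.\tag{6}$$

**Parameters**: Both constructions below have dimension and inverse margin at most $B^{c_0W}$, for an absolute constant $c_0$. Fix $B$ large enough that $B\ge24Cc_0\log_2B$. Let $n$ be the largest multiple of $2B^3$ with $B^{c_0n/B}\le1/\gamma$. For small $\gamma$, we then have $2^{-n/4}\le\gamma^{3C}$.

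In both constructions, padding documents get the constant score $-1-\max_{j\le N}\|S_j\|_\infty$.

### A.2 Proof of Theorem 7

Take $\alpha=B^{-5}$. For small $\gamma$ we have $N\le2^{n/B^5}$, and so $N^2\delta=o(1)$.

Give each active document $j$ its own block, with count $H_j$ and alarm $\theta_j$. Give it also $W$ further *mask* coordinates, whose product is $\sigma_j$. Its hidden sign is $b_j=\sigma_j(-1)^{H_j}$.

Call $\xi$ *regular* if at most $B^2$ blocks are atypical. Then

$$\Pr(\xi\text{ is not regular})\le(2Ne^{-2n/B^2})^{B^2}\le e^{-n}.$$

**Step 1: a low-degree switch.** Define

$$\Psi=\sum_{J\subseteq[N],\ |J|\le B^2}(-1)^{|J|}\prod_{j\in J}\theta_j .$$

It has degree at most $B^2\nu=W$, and $|\Psi|\le(N+1)^{B^2}$ everywhere. For regular $\xi$, the Bonferroni inequalities give

$$\Big|\Psi-\prod_j(1-\theta_j)\Big|\le\sum_{|J|=B^2+1}\prod_{j\in J}\theta_j\le2^{B^2}\big((1+\delta)^N-1\big)=o(1/N),$$

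because each such $J$ contains a typical block. By (6), three facts follow for regular $\xi$:

- $|\Psi|\le1+o(1)$.
- If some block is bad, then $|\Psi|=o(1/N)$.
- If all blocks are typical, then $\Psi=1-o(1)$.

**Step 2: the instance.** For regular $\xi$, let $\mu_j=p_j+\Psi b_j/4$. Otherwise let all active means be $1/2$. With $M_0=1+\|\Psi\|_\infty\|h\|_\infty$, the active scores are

$$S_j=p_j+\tfrac14\Psi\,\sigma_j\,h(H_j)+j\,M_0\sum_{i\le N}g(H_i).$$

We check the order of the active documents in three cases.

- If $\xi$ is regular and no block is bad, then $S_j=\mu_j$. These values are multiples of $\big(32N\binom n\nu^{B^2}\big)^{-1}$, and $\binom n\nu^{B^2}\le(eB^3)^W$. So distinct values differ by at least $B^{-O(W)}$.
- If $\xi$ is regular and some block is bad, then $|\Psi|=o(1/N)$, so $\mu_j$ increases with $j$. Also $S_{j+1}-S_j\ge1$.
- If $\xi$ is not regular, the active means are equal and impose no constraint.

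All scores are bounded by $B^{O(W)}$. Their monomials have degree at most $14W$ and involve the coordinates of at most $B^2+1$ documents. The number of such monomials is at most

$$N^{B^2+1}\sum_{i\le14W}\binom{2(B^2+1)n}i=B^{O(W)}.$$

Lemma 9 now gives instances $P_v$ with the required dimension and strong margin.

**Step 3: indistinguishability.** Under $P_0$, let the active labels be independent $\mathrm{Bernoulli}(p_j)$, independent of $\omega$. Let $\bar\Psi$ equal $\Psi$ on regular points and 0 elsewhere. Up to total variation distance $e^{-n}$, the distribution $P_v$ has density $1+f$ with respect to $P_0$, where

$$f=\prod_{j\le N}\Big(1+\frac{\bar\Psi b_j\tilde y_j}4\Big)-1=\sum_{\emptyset\ne Q\subseteq[N]}\bar\Psi^{|Q|}\,b^Q\prod_{j\in Q}\frac{\tilde y_j}4 .$$

Under $P_0$, the label products are orthogonal and have norm at most 1. Therefore

$$\mathbb E_y\|f\|_*^2\le\sum_{Q\ne\emptyset}\big\|\bar\Psi^{|Q|}b^Q\big\|_*^2 .$$

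Suppose first that $|Q|=i>B$. The function $\bar\Psi$ is bounded by 2 and does not depend on the masks, so every monomial of $\bar\Psi^ib^Q$ contains $iW$ mask coordinates. These sets $Q$ contribute at most

$$\sum_{i>B}(4N2^{-W})^i=O(2^{-0.9n}).$$

Suppose next that $1\le|Q|=i\le B$. Every monomial of $\Psi^ib^Q$ has degree at least $i(n+W)-iW\ge n$. Since $\Psi\ne\bar\Psi$ with probability at most $e^{-n}$, the triangle inequality gives

$$\|\bar\Psi^ib^Q\|_*\le(N+1)^{B^3}\,(2^{-n/2}+e^{-n/2}).$$

There are at most $(N+1)^B$ such sets, so they contribute $2^{-n+O(n/B^2)}$.

Altogether $\mathbb E_y\|f\|_*^2\le2^{-n/2}$. By Lemma 10, every query satisfies

$$\mathbb E_v|\mathbb E_{P_v}F-\mathbb E_{P_0}F|\le2^{-n/4}+2e^{-n}=O(\gamma^{3C}).$$

**Step 4: regret.** No ranking function gains more than $17/32$ under $P_0$. Under each $P_v$, all blocks are typical with probability $1-o(1)$, and the $b_j$ are independent uniform signs. Since $\mathbb E\max(b_1,b_2)=1/2$, the paired ranking gains at least $5/8-o(1)$. By Lemma 11, the regret is at least $3/32-o(1)\ge1/16$ for some $v$. ∎

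### A.3 Proof of Theorem 8

For part (a), put $a=1$. For part (b), put $a=\gamma^{\beta/2}/\sqrt N$ and replace $q$ by $\lceil6C/\beta\rceil$. Take $B$ large enough that also $B^3\ge2q$.

Let $\ell_0,\dots,\ell_q$ be the Lagrange basis polynomials for the nodes $0,1/q,\dots,1$. Put $\varrho_0=3/4$ and $\varrho_l=1/(4q)$ for $1\le l\le q$. By continuity there is $\lambda\in(0,1]$, depending only on $q$, such that $2\varrho_l-\ell_l(x)\ge0$ for all $l$ and all $|x|\le\lambda$. For each such $x$, these numbers sum to 1.

**Step 1: the instance.** Use one block, with parity $\chi=(-1)^H$ and alarm $\theta$. Let $x=\lambda(2\theta-1)$. Draw $\Delta$ as follows.

- If $\chi=-1$, set $\Delta=ax$.
- If $\chi=+1$, set $\Delta=al/q$ with probability $2\varrho_l-\ell_l(x)$.

Define

$$S=h(H)+2\theta+(1+\|h\|_\infty)\,g(H).$$

Give $k$ documents mean $(1+\Delta)/2$ and score $S$. Give the other $k$ active documents mean $(1-\Delta)/2$ and score $-S$.

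If the block is bad or $\chi=1$, then $\Delta\ge0$ and $S\ge1$. Otherwise $S=2\theta-1$, which has the sign of $\Delta$ and is a multiple of $\binom n\nu^{-1}$. The score has degree at most $14W$ and magnitude $B^{O(W)}$. So Lemma 9 gives instances $P_v$ with the required dimension and strong margin.

Under $P_0$, generate labels in the same way, but take $\Delta=al/q$ with probability $\varrho_l$, independently of $\omega$.

**Step 2: indistinguishability.** Let $M_i=\sum_l\varrho_l(l/q)^i$. Lagrange interpolation is exact up to degree $q$, so under $P_v$,

$$\mathbb E[\Delta^i\mid\xi]=a^iM_i+a^i\chi\,(M_i-x^i)\qquad(1\le i\le q).\tag{7}$$

The function $\chi(M_i-x^i)$ is bounded by 2, and its monomials have degree at least $n-q\nu\ge n/2$. Hence it has mean zero, and its $\|\cdot\|_*$ norm is at most $2\cdot2^{-n/4}$.

Encode each active label as a sign with mean $\Delta$. For any query,

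$$\mathbb E[F\mid\omega,\Delta]=\sum_{i=0}^Nf_i(\omega)\Delta^i,$$

where $f_i$ is the sum of the level-$i$ Fourier coefficients of $F$ in these signs. By (7) and Lemma 10,

$$\mathbb E_v|\mathbb E_{P_v}F-\mathbb E_{P_0}F|\le2\cdot2^{-n/4}\sum_{1\le i\le q}a^i\|f_i\|_\infty+2\sum_{i>q}a^i\|f_i\|_\infty .\tag{8}$$

In part (a), the polynomial in $\Delta$ has degree at most $q$ and is bounded by 1 on $[-1,1]$. Its coefficients are therefore $O_q(1)$, uniformly in $k$, and the second sum in (8) vanishes.

In part (b), Parseval and Cauchy–Schwarz give $|f_i|\le N^{i/2}$, so $a^i|f_i|\le\gamma^{\beta i/2}$.

In both cases the right side of (8) is $O(\gamma^{3C})$.

**Step 3: regret.** The best gain under $P_0$ is $(1+aM_1)/2$. Under $P_v$, equation (7) gives $\mathbb E\Delta=aM_1$, so the best gain is

$$\frac{1+\mathbb E|\Delta|}2=\frac{1+aM_1}2+\mathbb E(-\Delta)_+ .$$

With probability $1/2-o(1)$, the block is typical and $\chi=-1$. On that event, $\Delta\le-a\lambda(1-2\delta)$. By Lemma 11, the regret for some $v$ is at least

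$$a\lambda\,(1/2-o(1))-O(\gamma^C).$$

For small $\gamma$ this exceeds $c_q=\lambda/4$ in part (a). In part (b) it exceeds $\gamma^\beta/\sqrt k$, because $k\le\gamma^{-C}$ and $\beta<1\le C$. ∎
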